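# Time-scale Separation in Embedded Nash Equilibrium Seeking with Real-time Gradients: Sharp Exponents for Five Classes of Linear Tracking Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the embedded design of Tang and Yi, in which high-order agents with linearly parameterized unknown dynamics track virtual players and measure partial gradients only at their own current outputs. Keeping the virtual players, we ask how slow the tracking loops may be. Let all loops follow one fixed stable rational model $T(\epsilon s)$, where $T(s)=1+T_1s+T_2s^2+\cdots$. Consider $\mu$-strongly monotone, $l$-Lipschitz games on a weight-balanced strongly connected digraph, with the consensus gain, the number $N$ of players and $\kappa=l/\mu$ sufficiently large. Unless $T_1=T_3=0>T_2$, the worst-case threshold for $\epsilon$ has exact order $\kappa^{-\beta}N/l$, where $\beta\in\{1,\frac12,\frac13,\frac14,\frac15\}$ is determined by $T_1,T_2,T_3$. Every model of type four or higher has $\beta=\frac14$, whereas a less accurate, overshooting model of type two has $\beta=\frac15$. For the excluded models we prove sufficient conditions only, and these reach arbitrarily small positive exponents.

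## I. Introduction

Distributed Nash equilibrium seeking was first developed for single integrators [2], [3] and later extended to players with physical dynamics [4], [5]. Tang and Yi [1] proposed a modular approach for high-order agents with unknown dynamics. Virtual players run consensus-based gradient play, and each agent tracks its virtual player with time constant $\epsilon$. If gradients can be evaluated anywhere, every $\epsilon>0$ works. If they are measured only at the agents' real-time outputs, tracking errors feed back into the game, and convergence is proved for $\epsilon$ below some threshold. Remark 5 of [1] notes the difficulty of finding the largest such threshold.

Sufficient conditions for time-scale separation are available in feedback optimization and equilibrium seeking [6]–[8]. Separation can sometimes be avoided, either under a dominance condition [9] or by evaluating the gradient at a predicted output [10]. The latter option is unavailable with real-time gradients. The closest recent work is by Wen et al. [11], whose players evaluate gradients at their own virtual action and the physical actions of the others. Their small-gain condition asks for a bandwidth proportional to the condition number $\kappa$ and is only claimed to be sufficient. For the design of [1], we know of no earlier matching necessary condition and no sufficient condition sublinear in $\kappa$.

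We therefore keep the virtual players of [1] and allow any stable rational tracking model $T(\epsilon s)$ with $T(s)=1+T_1s+T_2s^2+\cdots$, common to all agents. Define $\beta$ and $N_0$ by Table I.

**Table I**

| Model | $\beta$ | $N_0$ |
|---|---|---|
| $T_1\ne0$ | $1$ | $3$ |
| $T_1=0,\ T_2>0$ | $1/2$ | $3$ |
| $T_1=T_2=0,\ T_3\ne0$ | $1/3$ | $3$ |
| $T_1=T_2=T_3=0$ | $1/4$ | $5$ |
| $T_1=0,\ T_2<0,\ T_3\ne0$ | $1/5$ | $7+5\lfloor -T_2^3/T_3^2\rfloor$ |

We make two contributions. First, for these models the worst-case threshold over strongly monotone $l$-Lipschitz games has exact order $\kappa^{-\beta}N/l$. This holds on every weight-balanced strongly connected digraph with $N\ge N_0$ nodes, once $\kappa$ and the consensus gain are large enough. In particular, tracking accuracy beyond type four does not improve the exponent. Second, we show that overshoot passes this barrier, and that in the one case missing from the table the exponent can be made arbitrarily small. All sufficient conditions allow the unknown dynamics of [1].

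Section II collects two inequalities and Section III states the problem. Section IV proves the sufficient conditions and constructs the counterexamples. Sections V and VI contain examples and conclusions.

## II. Preliminary

We write $|\cdot|$ for the Euclidean norm, $R_i$ for the $i$-th unit vector and $\mathrm j=\sqrt{-1}$. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the supremum norm is $\|\cdot\|_\infty$, and $\mathcal F$ is the unitary Fourier transform. The space $H^1$ consists of the locally absolutely continuous $v$ with $v,\dot v\in L_2(\mathbb R)$.

For a digraph with weights $a_{ik}\ge0$ and Laplacian $L$, let $\lambda_2$ be the second smallest eigenvalue of $(L+L^\top)/2$. If the digraph is weight-balanced and strongly connected, then $\lambda_2>0$, $\mathbf 1^\top L=0$, and $|e^{-Lt}x|\le e^{-\lambda_2t}|x|$ for $x\perp\mathbf 1$.

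The first lemma is a version for monotone maps of Zarantonello's inequality for nonexpansive maps [12].

**Lemma 1.** *Let $F$ be monotone and $1$-Lipschitz, and let $\bar x=\sum_k\pi_kx_k$ be a convex combination. Then*
$$\Big|\sum_k\pi_kF(x_k)-F(\bar x)\Big|^2\le2\sum_{k,k'}\pi_k\pi_{k'}(F(x_k)-F(x_{k'}))^\top(x_k-x_{k'}).$$

*Proof.* Let $\bar F=\sum\pi_kF(x_k)$, $g=\bar F-F(\bar x)$ and $x=\bar x+g/2$. Denote the right-hand side by $4\Sigma$. Then
$$0\le\sum_k\pi_k(F(x_k)-F(x))^\top(x_k-x)=\Sigma-\tfrac12(\bar F-F(x))^\top g\le\Sigma-\tfrac14|g|^2.\qquad\blacksquare$$

We also need the classical sublevel set estimate [15]: if $f\in C^k$ is real and $|f^{(k)}|\ge\lambda>0$ on an interval, then the subset of that interval where $|f|\le\tau^k\lambda$ has measure at most $C_k\tau$.

**Lemma 2.** *Let $k\ge1$, $\tau>0$, and let $f:\mathbb R\to\mathbb R$ be smooth with $\psi=f^{(k)}\in H^1$. Then*
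$$\int_{\{|f|\le\tau^k|\psi|\}}\psi^2\,dt\le C_k\tau\|\psi\|\|\dot\psi\|.$$

*Proof.* For $\lambda\in2^{\mathbb Z}$, let $n_\lambda$ count the components of $\{|\psi|>\lambda/2\}$ on which $|\psi|$ reaches $\lambda$. By the sublevel set estimate, the part of the integral where $\lambda\le|\psi|<2\lambda$ is at most $C_k\tau\lambda^2n_\lambda$. Since $\psi$ vanishes at infinity, $\psi^2$ rises from $\lambda^2/4$ to $\lambda^2$ in each of these components. Hence
$$\tfrac34\lambda^2n_\lambda\le\int_{\{\lambda/2<|\psi|<\lambda\}}2|\psi\dot\psi|\,dt.$$
Sum over $\lambda$ and apply the Cauchy–Schwarz inequality. ∎

## III. Problem Formulation

Consider the agents
$$y_i^{(n_i)}=\theta_i^\top\mathbf p_i(x_i,t)+u_i,\qquad x_i=\mathrm{col}(y_i,\dots,y_i^{(n_i-1)}),\qquad i=1,\dots,N,\tag1$$
where $y_i\in\mathbb R$, $n_i\ge1$ and $\theta_i$ is unknown. The known function $\mathbf p_i$ is continuous, locally Lipschitz in $x_i$, and bounded uniformly in $t$ on bounded sets of $x_i$. Agent $i$ has cost $J_i(y_i,y_{-i})$, and $F=\mathrm{col}(\partial J_i/\partial y_i)$ is the pseudogradient.

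**Assumption 1.** The costs are $C^2$, and $F$ is $\mu$-strongly monotone and $l$-Lipschitz.

**Assumption 2.** The communication digraph is weight-balanced and strongly connected.

Put $\kappa=l/\mu$. The unique Nash equilibrium $y^*$ is the zero of $F$. Agent $i$ keeps an estimate $\mathbf z^i\in\mathbb R^N$, whose $i$-th entry $z_i$ is its virtual player. We use the real-time generator of [1],
$$\dot{\mathbf z}^i=-\alpha\sum_ka_{ik}(\mathbf z^i-\mathbf z^k)-R_iF_i(y_i,\mathbf z^i_{-i}).\tag2$$
The gain condition in [1] is $\alpha>(\kappa+1)l/\lambda_2$.

**Assumption 3.** The model $T$ is real rational, has all poles in the open left half-plane, has relative degree at least $\max_in_i$, and satisfies $T(0)=1$.

The *type* of $T$ is the order of the zero of $T-1$ at the origin. A controller *solves the game* if, from every initial state, the closed-loop trajectory is bounded and $y(t)\to y^*$.

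**Problem 1.** Let agent $i$ track $T(\epsilon s)z_i$ by the controller (3) below. Determine the supremum $\epsilon^*$ of all $\epsilon_0$ such that every $\epsilon\in(0,\epsilon_0)$ solves every game satisfying Assumption 1.

Positive constants $c,C$ may change from line to line. They depend only on $T$ and on the integers $m,r$ below. They do not depend on $N$, the digraph, the game or the unknown dynamics. The notation $\asymp$ means equality up to such constants.

## IV. Main Result

### A. Embedded design

Let $y_i^{\rm m}=T(\epsilon s)z_i$ be generated by a minimal realization. Its first $n_i$ derivatives are linear functions of the model state and $z_i$. Put
$$\hat x_i=\mathrm{col}\big(\epsilon^k(y_i-y_i^{\rm m})^{(k)}\big)_{k=0}^{n_i-1}.$$
Choose a Hurwitz companion matrix $A_i$ with last row $k_i^\top$, solve $A_i^\top P_i+P_iA_i=-2I$, and let $b_i=\mathrm{col}(0,\dots,0,1)$. We use the standard model-reference form [16] of the adaptive law in [1]:
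$$u_i=-\hat\theta_i^\top\mathbf p_i+(y_i^{\rm m})^{(n_i)}+\epsilon^{-n_i}k_i^\top\hat x_i,\qquad\dot{\hat\theta}_i=\mathbf p_ib_i^\top P_i\hat x_i.\tag3$$
Then $\epsilon\dot{\hat x}_i=A_i\hat x_i+\epsilon^{n_i}b_i(\theta_i-\hat\theta_i)^\top\mathbf p_i$, and
$$\frac d{dt}\Big(\hat x_i^\top P_i\hat x_i+\epsilon^{n_i-1}|\theta_i-\hat\theta_i|^2\Big)=-\frac2\epsilon|\hat x_i|^2.$$
Thus $\hat x_i$ and $\hat\theta_i$ are bounded, and $\hat x_i$ is square integrable. The generator and the models form a globally Lipschitz system driven by $\hat x$, so solutions exist for all $t\ge0$.

We now normalize. Translate $y^*$ to $0$, divide $F$ by $l$, and use $lt/N$ as time. Then $F$ is $1$-Lipschitz and $\kappa^{-1}$-strongly monotone. Define
$$\eta=\frac{l\epsilon}N,\qquad\chi=\frac l{\alpha\lambda_2},\qquad v=\frac1N\sum_i\mathbf z^i,\qquad\tilde{\mathbf z}^i=\mathbf z^i-v.$$
Averaging (2) gives $\dot v_i=-F_i(y_i,\mathbf z_{-i}^i)$. The disagreement $\tilde{\mathbf z}$ is the response to $\dot v$ of a linear system whose impulse response has norm at most $Ne^{-Nt/\chi}$. Hence, in the absence of adaptive errors and filter transients,
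$$\dot v_i=-F_i(v+e_iR_i+\delta^i),\tag4$$
where $e=(T(\eta s)-1)v$, $\delta_i^i=T(\eta s)\tilde z_i^i$, and $\delta_k^i=\tilde z_k^i$ for $k\ne i$.

Both $e=e(v)$ and $\delta=\delta(v)=\mathrm{col}(\delta^i)$ are outputs of stable strictly proper systems driven by $\dot v$. Integrating their impulse responses gives a constant $C_1=C_1(T)$ with
$$\|e\|\le C_1\eta\|\dot v\|,\qquad\|\delta\|\le C_1\chi\|\dot v\|.\tag5$$
The same bounds hold for $\|\cdot\|_\infty$.

The next lemma reduces convergence to an estimate on $H^1$. Its homotopy argument follows [14].

**Lemma 3.** *Suppose there is $\Gamma$ with the following property. Whenever $v\in H^1$, a measurable diagonal matrix $D(t)$ with entries in $[0,1]$, and a number $\phi\ge0$ satisfy*
$$w:=\dot v+F(v)=-De+w',\qquad\|w'\|\le C_1\chi\|\dot v\|+\phi,\tag6$$
*we have $\|\dot v\|\le\Gamma\phi$. Then (2), (3) solves the game.*

*Proof.* Fix a closed-loop solution. Subtract $v(0)e^{-t}$ from $v$ and extend the result, again called $v$, by zero to $t<0$. Then (4) holds up to an $L_2$ error. Monotonicity and Lipschitz continuity give
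$$F_i(v+e_iR_i+\delta^i)=F_i(v)+D_i(t)e_i+K_i(t)\delta^i,$$
with measurable coefficients satisfying $0\le D_i\le1$ and $|K_i|\le1$. Freeze these functions of time, and let $\mathcal W$ be the bounded causal linear map $\dot v\mapsto-De-\mathrm{col}(K_i\delta^i)$. Our signal solves
$$\dot v+F(v)=\vartheta\mathcal W\dot v+f,\qquad v(0)=0,$$
with $\vartheta=1$ and some $f\in L_2$.

For each $\vartheta\in[0,1]$ this is a globally Lipschitz differential equation in $v$ and the filter states, so its solution is unique and causal in $f$. Call $\vartheta$ good if $v\in H^1$ for all $f\in L_2$. Strong monotonicity makes $0$ good. If $\vartheta$ is good, the hypothesis and causality give $\|\dot v\|_{L_2[0,t]}\le\Gamma\|f\|_{L_2[0,t]}$ for all $t$.

Let $\vartheta'\in[0,1]$ satisfy $|\vartheta'-\vartheta|\Gamma\|\mathcal W\|\le\frac12$. Moving $(\vartheta'-\vartheta)\mathcal W\dot v$ into the forcing gives $\|\dot v\|\le2\Gamma\|f\|$ for the equation with $\vartheta'$. Then $F(v)\in L_2$, so $v\in L_2$ and $\vartheta'$ is good. After finitely many steps, $1$ is good.

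It follows that $v\to0$, $\tilde{\mathbf z}\to0$, and the model states converge. Thus $x_i$ and $\dot{\hat x}_i$ are bounded. Barbalat's lemma gives $\hat x_i\to0$, and so $y\to y^*$. ∎

### B. Solvability analysis

Let $v\in H^1$, $w=\dot v+F(v)$ and $V=\|\dot v\|$. Since $\langle v,w\rangle\ge\|v\|^2/\kappa$,
$$V\le\|v\|+\|w\|\le2\kappa\|w\|.\tag7$$
Define
$$\mathcal FU=\frac{\eta^2\omega^2}{1+\eta^2\omega^2}\mathcal Fv,\qquad Q=\langle U,w\rangle,\qquad X_m=\big\|\min(1,|\eta\omega|)^m\mathcal Fv\big\|.$$
The map $v\mapsto U$ is a symmetric multiplier of Zames–Falb type [13]. The following lemma shows that $Q$ controls the high-frequency content of $v$, although no bound on higher derivatives of $F$ is assumed.

**Lemma 4.** *We have $Q\ge X_1^2/(2\kappa)$. Put $Y=\|w\|+\sqrt Q$. For $\eta\le c$ and each integer $m\ge1$,*
$$X_m\le C(\eta^mV+\eta Y),\qquad V\le C\sqrt\kappa\,Y/\eta.\tag8$$

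*Proof.* Let $\Delta_\tau v=v(\cdot+\tau)-v$. Since $\langle\Delta_\tau\dot v,\Delta_\tau v\rangle=0$,
$$Q_\tau:=\langle\Delta_\tau w,\Delta_\tau v\rangle=\langle\Delta_\tau F(v),\Delta_\tau v\rangle\ge\|\Delta_\tau v\|^2/\kappa.$$
By Plancherel's theorem,
$$Q=\frac1{2\eta}\int_0^\infty Q_\tau e^{-\tau/\eta}d\tau\ge\frac{\langle U,v\rangle}\kappa\ge\frac{X_1^2}{2\kappa}.\tag9$$

Fix an integer $p\ge1$. Grouping the binomial coefficients by sign gives $\Delta_\tau^pv=2^{p-1}(v_+-v_-)$, where $v_\pm$ are convex combinations of the shifts $v(\cdot+k\tau)$, $0\le k\le p$. Apply Lemma 1 to both combinations and integrate in time. This yields
$$\|\Delta_\tau^pF(v)\|\le\|\Delta_\tau^pv\|+C_p\Big(\sum_{k=1}^pQ_{k\tau}\Big)^{1/2}.$$
Splitting frequencies at $|\omega|=2$ gives
$$\|\Delta_\tau^pv\|\le\tfrac12\|\Delta_\tau^p\dot v\|+2^{p-1}\tau^pV.$$
Since $\dot v=w-F(v)$, we obtain
$$\|\Delta_\tau^p\dot v\|^2\le C_p\Big(\tau^{2p}V^2+\|w\|^2+\sum_{k=1}^pQ_{k\tau}\Big).$$

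Average this over $\tau\in(0,\eta)$. By (9), the average of $Q_{k\tau}$ is at most $2e^kQ$. The average of $|e^{\mathrm j\omega\tau}-1|^{2p}$ is at least $c_p\min(1,|\eta\omega|)^{2p}$. Therefore
$$\big\|\min(1,|\eta\omega|)^p\,\omega\,\mathcal Fv\big\|\le C_p(\eta^pV+Y).\tag{10}$$
The bound on $X_m$ is immediate for $m=1$, and follows from (10) with $p=m-1$ otherwise. With $p=1$, (10) gives $V\le X_1/\eta+C(\eta V+Y)$. For small $\eta$, this and (9) prove the bound on $V$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and $T(s)=1+O(s^m)$. There are $c,C$ such that (2), (3) solves the game whenever*
$$\alpha\ge C\kappa l/\lambda_2,\qquad0<\epsilon\le c\,\kappa^{-1/\min(m,4)}N/l.$$

*Proof.* Suppose (6) holds. Since $\|U\|\le X_2$, (7) and (8) give
$$Q\le C(\eta^2\kappa\|w\|+\eta Y)\|w\|.$$
Hence $Y\le C(1+\eta\sqrt\kappa)\|w\|$. Also $\|e\|\le CX_m$, so
$$\|w\|\le CX_m+C_1\chi V+\phi\le C\big(\kappa\eta^m+\eta+\sqrt\kappa\,\eta^2+\kappa\chi\big)\|w\|+\phi.$$
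Under the stated conditions the coefficient of $\|w\|$ is at most $\frac12$. Then $V\le4\kappa\phi$ by (7), and Lemma 3 applies. ∎

**Remark 1.** For quadratic games the left-hand side in Lemma 1 vanishes. Then $Y$ can be replaced by $\|w\|$ in the bound on $X_m$, and $\epsilon\le c\kappa^{-1/m}N/l$ suffices for every $m$. The saturation at $m=4$, which Theorem 3 shows to be real, is therefore a nonlinear effect.

### C. Overshooting extension

Call $T$ *overshooting* if $T_1=0$ and $T_2<0$. Then $T(\mathrm j\omega)\approx1+|T_2|\omega^2$ at low frequencies, and the tracking error mostly adds damping. Every such model satisfies
$$T(s)=1+\frac{T_2s^2}{1-s^2}+O(s^r),\qquad T_2<0,\tag{11}$$
with $r=3$, and with $r=4$ if $T_3=0$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let (11) hold for an integer $r\ge3$. There are $c,C$ such that (2), (3) solves the game whenever*
$$\alpha\ge C\kappa l/\lambda_2,\qquad0<\epsilon\le c\,\kappa^{-1/(2r-1)}N/l.$$

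*Proof.* By Theorem 1 with $m=2$, we may assume $\eta\ge c'\kappa^{-1/2}$ for a fixed $c'>0$. Suppose (6) holds, and write $e=|T_2|U+\rho$. Let $I_i$ be the set of times where $|T_2U_i|\le3|\rho_i|$. Outside $I_i$ we have $|e_i|\ge2|\rho_i|$. Hence, at all times,
$$-|T_2|U_iD_ie_i=-D_ie_i^2+D_ie_i\rho_i\le-\tfrac12D_ie_i^2+\tfrac12\rho_i^2\mathbf 1_{I_i}.$$
Integrate, and use $Q=\langle U,-De+w'\rangle$ and $D_i^2\le D_i$, to get
$$Y^2\le C\Big(\sum_i\int_{I_i}\rho_i^2\,dt+X_2\|w'\|+\|w'\|^2\Big).\tag{12}$$

We next bound the integrals. Let $\tilde U$ be the part of $U$ with frequencies $|\eta\omega|\le1$. Put $U'=U-\tilde U$ and $\psi=\eta^{r-2}\tilde U^{(r-2)}$. On this band the multiplier of $\psi$ is $-(\mathrm j\eta\omega)^r+O(|\eta\omega|^{r+2})$. By (11), we can therefore write $\rho=a_r\psi+\rho'$, with a real constant $a_r$ and
$$\|\rho'\|+\|U'\|+\eta\|\dot\psi\|\le CX_{r+1},\qquad\|\psi\|\le X_r.$$
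At each time in $I_i$, either $|\psi_i|\le|\rho_i'|+|U_i'|$, or else $|\rho_i|\le C|\psi_i|$ and $|\tilde U_i|\le C|\psi_i|$. Times of the first kind contribute at most $CX_{r+1}^2$ in total. For those of the second kind, apply Lemma 2 to $\tilde U_i$ with $k=r-2$ and $\tau=C\eta$. Since $X_{r+1}\le X_r$, we obtain
$$\sum_i\int_{I_i}\rho_i^2\,dt\le CX_rX_{r+1}\le C(\eta^{2r+1}V^2+\eta Y^2),$$
where the last step uses (8) and Young's inequality.

Substitute this in (12) and use (6) and (8). The result is
$$Y^2\le C\big(\kappa\eta^{2r-1}+\eta+\kappa\chi+\kappa\chi^2/\eta^2\big)Y^2+C\sqrt\kappa\,Y\phi+C\phi^2.$$
Here $\kappa\chi^2/\eta^2\le(\kappa\chi/c')^2$. Under the stated conditions the coefficient of $Y^2$ is thus at most $\frac12$. It follows that $Y\le C\sqrt\kappa\,\phi$, and (8) verifies the hypothesis of Lemma 3. ∎

**Remark 2.** Every $r\ge3$ is attainable. Let $n=\max_in_i$, and let $B(s)$ be the Taylor polynomial of order $r-1$ of $(1+s)^{n+r-1}(1-2s^2)/(1-s^2)$. Then $T=B(s)/(1+s)^{n+r-1}$ satisfies Assumption 3 and (11). The exponent can therefore be made arbitrarily small, with constants depending on $n$ and $r$.

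### D. Lower bounds

We now construct games with periodic solutions. The virtual players move close to a circle. A convex penalty is placed so that only agent 1 feels it, and only at times when it pushes the motion outward.

In this subsection $\omega\in(0,\frac14]$ is fixed, and $o(\cdot)$, $O(\cdot)$ refer to $\eta\to0$. For orthonormal vectors $h_1,h_2$, put
$$S=h_1h_2^\top-h_2h_1^\top,\qquad\Pi=I-h_1h_1^\top-h_2h_2^\top,\qquad\zeta(t)=h_1\cos\omega t+h_2\sin\omega t.$$
Then $\dot\zeta+\omega S\zeta=0$. A signal is *antiperiodic* if $f(t+\pi/\omega)=-f(t)$, and $\operatorname{avg}$ denotes the time average. For antiperiodic $v$, the symbols $e(v)$ and $\delta(v)$ denote the antiperiodic responses.

For each small $\eta$, suppose we are given numbers $a,b>0$ and $\Theta\in(0,1]$, a vector $g$, an antiperiodic $C^1$ signal $v^0$, and a map
$$F^0(x)=\omega Sx+d\,\Pi x+G(x),$$
where $G=\Pi G$ is smooth, odd and $K$-Lipschitz. The data $h_1,h_2,g,v^0,G$ involve only a fixed number of coordinates. Together with (5), this makes all estimates below uniform in $N$ and in the digraph. Put
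$$q^{0,i}=v^0+e_i(v^0)R_i,\qquad\ell_i=g^\top q^{0,i},\qquad E_i^0=\dot v_i^0+F_i^0(q^{0,i}),$$
and $c_0=1/(128(1+C_1))$. We require the following.

- **(H1)** Either $\omega=\frac14$, $d=0$ and $G=0$; or $d=\frac14$ and $\Theta$ is independent of $\eta$.
- **(H2)** $a=o(\Theta)$, $\|v^0-\zeta\|_\infty=O(a)$, $\|\dot v^0\|_\infty\le1$, $|\Pi g|\le1$ and $|g-\Pi g|=o(1)$.
- **(H3)** $|\ell_i|\le b$ for $i\ge2$; $g_1\zeta_1\ell_1\le0$ whenever $|\ell_1|>b$; and $\operatorname{avg}\big(|g_1\zeta_1|\mathbf 1_{\{|\ell_1|\ge b+3a\}}\big)\ge\Theta$.
- **(H4)** $\|E^0\|_\infty\le c_0a\Theta$ and $K^2\le c_0a\Theta$.

**Lemma 5.** *Assume (H1)–(H4). For small $\eta$ and any $\chi\le c_0a\Theta$, there is a smooth, odd, $1$-Lipschitz and $(a\Theta/128)$-strongly monotone map $F$ for which (4) has an antiperiodic solution $v=\zeta+O(a)$.*

*Proof.* We use a Lyapunov–Schmidt reduction. For continuous antiperiodic $f$, set $\gamma=\operatorname{avg}(\zeta^\top f)$ and $\nu=\operatorname{avg}((S\zeta)^\top f)$. The equation
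$$\dot\xi+(\omega S+d\Pi)\xi=f-\gamma\zeta-\nu S\zeta,\qquad(I-\Pi)\xi(0)=0,$$
has a unique antiperiodic solution. Its coordinates in the rotating frame $(\zeta,S\zeta)$ are integrals of $\pi/\omega$-periodic functions of mean zero. Its component $\Pi\xi$ equals $-\frac12\int_t^{t+\pi/\omega}\Pi f$ if $d=0$, and is the convolution of $\Pi f$ with the causal kernel $e^{-t/4}$ otherwise. Hence
$$\|\Pi\xi\|_\infty\le7\|f\|_\infty,\qquad\|\xi\|_\infty+\|\dot\xi\|_\infty\le C_\omega\|f\|_\infty.\tag{13}$$

Choose a smooth odd function $\varphi$ with $0\le\varphi'\le\frac1{16}$, equal to $0$ on $[0,b+a]$ and to $a/32$ on $[b+2a,\infty)$. For $\|f\|_\infty\le a/16$, define
$$F(x)=F^0(x)+(\gamma I+\nu S)x+g\,\varphi(g^\top x),$$
$$v=v^0+\xi,\qquad q^i=v+e_i(v)R_i+\delta^i(v).$$
For small $\eta$ we have $\|\dot v\|_\infty\le2$ and $|g|\le2$. By (5), (13) and (H2),
$$|g^\top q^i-\ell_i|\le\tfrac7{16}a+o(a)+4C_1\chi\le a.\tag{14}$$
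Thus $\varphi(g^\top q^i)=0$ for $i\ge2$. Since $S$ has zero diagonal, substitution gives
$$\mathrm{col}\big(\dot v_i+F_i(q^i)\big)=f+R_1g_1\varphi(g^\top q^1)+E^0+E,$$
where
$$\begin{aligned}E_i={}&d\,\Pi_{ii}e_i(\xi)+\big(G_i(q^i)-G_i(q^{0,i})\big)+[(\omega S+d\Pi)\delta^i]_i\\&+[(\gamma I+\nu S)(v-\zeta+\delta^i)]_i+\gamma e_i(v).\end{aligned}$$
The five terms have sizes $O(d\eta a)$, $O(Ka)$, at most $C_1\chi$, $O(a^2)$ and $O(\eta)|\gamma|$. In the first alternative of (H1) the first two vanish. In both alternatives, therefore,
$$\|E^0+E\|_\infty\le a\Theta/128+o(a\Theta)+O(\eta)|\gamma|.\tag{15}$$
As a function of $f$, the term $E$ has Lipschitz constant $O(\eta+K+\chi+a)=o(1)$.

Consider the map
$$f\mapsto-R_1g_1\varphi(g^\top q^1)-E^0-E.$$
By (15) it sends the ball $\|f\|_\infty\le a/16$ into itself. By (13) its Lipschitz constant is at most $\frac7{16}+o(1)$. It has a fixed point, which gives a solution of (4).

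At this fixed point, (H3) and (14) give $-\operatorname{avg}(g_1\zeta_1\varphi(g^\top q^1))\ge a\Theta/32$. The definition of $\gamma$ and (15) then imply $\gamma\ge a\Theta/64$. The map $x\mapsto g\varphi(g^\top x)$ is monotone. If $d=\frac14$, then for every increment $h$,
$$d|\Pi h|^2+h^\top(G(x+h)-G(x))\ge\tfrac14|\Pi h|^2-K|h||\Pi h|\ge-K^2|h|^2.$$
So in both alternatives $F$ is strongly monotone with constant at least $\gamma-K^2\ge a\Theta/128$. Its Lipschitz constant is at most $\frac14+\frac1{16}+o(1)$. ∎

**Theorem 3.** *Let Assumptions 2 and 3 hold, let $T$ belong to a row of Table I, and let $N\ge N_0$. There are $c,C$ such that, whenever*
$$\alpha\ge\kappa l/\lambda_2,\qquad C\kappa^{-\beta}N/l\le\epsilon\le cN/l,$$
*some $C^\infty$ game satisfying Assumption 1 gives the closed loop (1)–(3) a solution with nonconstant periodic output.*

*Proof.* It suffices to find data satisfying (H1)–(H4) with $a\Theta\ge c\eta^{1/\beta}$. Indeed, for $\eta\ge C\kappa^{-\beta}$ with $C$ large, we then have $\chi\le1/\kappa\le c_0a\Theta\le a\Theta/128$. Take $F$ from Lemma 5 and set
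$$J_i(y)=l\int_0^{y_i}F_i(s,y_{-i})\,ds.$$
This game satisfies Assumption 1. Start the generator and the models on their antiperiodic trajectories, with $\hat x_i(0)=0$ and $\hat\theta_i(0)=\theta_i$. The adaptive errors remain zero, so $y$ is periodic and $y_1=\zeta_1+o(1)$ is nonconstant.

*Common data for $\beta\ne\frac14$.* Take $\omega=\frac14$, $d=0$, $G=0$ and $v^0=\zeta$. Then $E^0=0$ and $K=0$. For an integer $M$ and a complex number $W=o(1)$, put
$$h_1=\frac{R_1+R_2}{\sqrt2},\qquad h_2=\frac{R_3+\dots+R_{M+2}}{\sqrt M},$$
$$g=\frac{R_1-R_2}{\sqrt2}+(\operatorname{Re}W)h_1-(\operatorname{Im}W)h_2.$$
Let $\sigma=T(\mathrm j\eta\omega)-1$. Then $\ell_i=\operatorname{Re}(B_ie^{\mathrm j\omega t})$ with $B_i=W+\sigma Z_i$, where
$$Z_{1,2}=\frac{\pm1+\operatorname{Re}W}2,\qquad Z_i=\frac{\mathrm j\operatorname{Im}W}M\quad(3\le i\le M+2),$$
and $Z_i=0$ otherwise. Also $g_1\zeta_1=Z_1\cos\omega t$. Suppose that, for some $\vartheta\in(0,\pi/4]$,
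$$|B_i|\le|B_1|\cos\vartheta\quad(i\ge2),\qquad\operatorname{Re}B_1\le-|B_1|\sin2\vartheta<0.\tag{16}$$
Set
$$b=|B_1|\cos\vartheta,\qquad3a=|B_1|\big(\cos\tfrac\vartheta2-\cos\vartheta\big),\qquad\Theta=\frac{\vartheta\sin\vartheta}{3\pi}.$$
We have $|\ell_1|>b$ exactly within phase distance $\vartheta$ of a peak of $|\ell_1|$. By (16), $\cos\omega t$ there has the opposite sign to $\ell_1$ and modulus at least $\sin\vartheta$. Within phase distance $\vartheta/2$ we have $|\ell_1|\ge b+3a$. Since $Z_1\ge\frac13$, (H3) holds, and
$$a\asymp|B_1|\vartheta^2,\qquad\Theta\asymp\vartheta^2.\tag{17}$$

*The cases $\beta=1,\frac12,\frac13$.* Here $|\sigma|\asymp\eta^{1/\beta}$ and $\sigma/|\sigma|\to\sigma_0\in\{\mathrm j,-\mathrm j,-1\}$. Take $M=1$ and $W=(\sigma-|\sigma|)/2$. Then
$$\frac{B_1}{|\sigma|}\to\sigma_0-\frac12,\qquad\frac{B_2}{|\sigma|}\to-\frac12,\qquad\frac{B_i}{|\sigma|}\to\frac{\sigma_0-1}2\quad(i\ge3).$$
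So (16) holds with $\vartheta=\frac15$. By (17), $a=o(\Theta)$ and $a\Theta\asymp\eta^{1/\beta}$.

*The case $\beta=\frac15$.* Write $\sigma=\sigma_1(1+\mathrm j\psi)$ with $\sigma_1,\psi$ real. Then $0<\sigma_1\asymp\eta^2$, $|\psi|\asymp\eta$, and $\sigma_1/\psi^2\to|T_2|^3/T_3^2$. Let $\Lambda$ be the least integer greater than this limit, and put
$$M=5\Lambda,\qquad W=\Lambda(\mathrm j\psi-\psi^2/2),\qquad H=2\operatorname{Re}(\overline W\sigma)=\Lambda\sigma_1\psi^2\asymp\eta^4.$$
Expanding the squares gives
$$\begin{aligned}|B_1|^2-|B_2|^2&=H+|\sigma|^2\operatorname{Re}W=(1+o(1))H,\\|B_1|^2-|W|^2&=Z_1H+|\sigma|^2Z_1^2\ge(\tfrac12+o(1))H,\\|B_i|^2-|W|^2&\le(2+o(1))|\sigma||W|^2/M=(\tfrac25+o(1))H\quad(i\ge3).\end{aligned}$$
Moreover $|B_1|\asymp\eta$, and
$$\operatorname{Re}B_1=(\sigma_1-\Lambda\psi^2)/2+O(\eta^4)\le-c\eta^2.$$
Hence (16) holds with $\vartheta=c\eta$. By (17), $a\asymp\eta^3$ and $\Theta\asymp\eta^2$, as required.

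*The case $\beta=\frac14$.* The model now tracks the circle very accurately, so we make the game generate a harmonic that it tracks poorly. Take $d=\frac14$, $a=\omega^3\eta^4$, $b=41a$ and $\Theta=1/500$, where the small constant $\omega$ will be chosen below. On the first five coordinates, put
$$h_1=\tfrac12(1,1,1,1,0),\qquad h_2=R_5,\qquad h_3=(2,-1,-1,0,0),$$
$$g=\tfrac14(1,1,1,-3,0)-20a\,h_1.$$
Note that $h_3$ is orthogonal to $h_1,h_2,g$, and that $\Pi_{ii}=\frac34$ on its support.

Fix $\omega_1>0$ with $T(\mathrm j\omega_1)\ne1$. Let $k$ be an odd integer nearest to $\omega_1/(\eta\omega)$, and let $\sigma=T(\mathrm j\eta k\omega)-1$, which has a nonzero limit. Let $x_c=h_1^\top x+\mathrm jh_2^\top x$, and fix a smooth function $\Xi$ supported in $[\frac12,2]$ with $\Xi(1)=1$. Define
$$v^0=\zeta+80a\,h_3\operatorname{Re}\big(\sigma^{-1}e^{\mathrm jk\omega t}\big),$$
$$G(x)=-80a\,h_3\,\Xi(|x_c|)\operatorname{Re}\Big[\Big(\frac{\mathrm jk\omega+1/4}\sigma+\frac3{16}\Big)\frac{x_c^k}{|x_c|^k}\Big].$$
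Then (H1) and (H2) hold, $e(v^0)=e(\zeta)+80a\,h_3\cos k\omega t$, and
$$E_i^0=\tfrac14\Pi_{ii}e_i(\zeta)+G_i(q^{0,i})-G_i(v^0).$$
With $C$ independent of $\omega$, for small $\eta$,
$$\|e(\zeta)\|_\infty\le C(\eta\omega)^4=C\omega a,\qquad K^2\le Ca^2k^2(k\omega+1)^2\le C\omega a.$$
Thus $\|E^0\|_\infty\le C\omega a+o(a)$. Fix $\omega$ so small that (H4) holds and $\|e(\zeta)\|_\infty\le a/2$.

For small $\eta$ we then have $|\ell_i|\le41a$ for $i\ge2$, and
$$|\ell_1+20a\cos\omega t-40a\cos k\omega t|\le a.$$
If $|\ell_1|>41a$, its sign is opposite to that of $g_1\zeta_1=(\frac18+o(1))\cos\omega t$. Furthermore, $\ell_1\ge45a$ wherever $\cos\omega t\le-\frac12$ and $\cos k\omega t\ge0.9$. The density of this set tends to $\arccos(0.9)/(3\pi)>0.047$. Since $0.047/16>1/500$, (H3) holds. Finally, $a\Theta\asymp\eta^4$. ∎

Theorems 1–3 together answer Problem 1 for every model in Table I.

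**Theorem 4.** *Let Assumptions 2 and 3 hold, let $T$ belong to a row of Table I, and let $N\ge N_0$. There are $c,C$, depending only on $T$, such that for all $\kappa\ge C$ and $\alpha\ge C\kappa l/\lambda_2$,*
$$c\,\frac Nl\,\kappa^{-\beta}\le\epsilon^*\le C\,\frac Nl\,\kappa^{-\beta}.$$

*Proof.* The left inequality is Theorem 1 for the first four rows, and Theorem 2 with $r=3$ for the last. The right inequality follows from Theorem 3, whose interval for $\epsilon$ is nonempty when $\kappa$ is large. ∎

**Remark 3.** Consider the original controller of [1] with equal orders, a common Hurwitz polynomial $\pi$ and $\mathbf p_i\equiv0$. It realizes $T(s)=\pi(0)/\pi(s)$, for which $T_1\ne0$. Our proofs use only this input-output relation, so under the hypotheses of Theorem 4 its threshold has exact order $N\mu/l^2$. By comparison, the proof in [1] certifies $1/(4c_3^2l^2+1)$ with $c_3>N/(2\mu)$, which is less than $(N\kappa)^{-2}$. For nonzero $\mathbf p_i$, our sufficient conditions concern the model-reference law (3).

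## V. Examples

Both examples are analytic and apply to agents of order at most two. Exact exponents are understood under the hypotheses of Theorem 4.

*Example 1.* Consider the type-$m$ models
$$T(s)=\frac{\sum_{k<m}\binom{m+1}ks^k}{(1+s)^{m+1}}=1-\frac{(m+1)s^m+s^{m+1}}{(1+s)^{m+1}}.$$
For $m=2$ we have $T(s)=1-3s^2+8s^3+\cdots$. Thus, for $N\ge7$ and $m=1,2,3,4,5,\dots$, the bandwidth $1/\epsilon^*$ in units of $l/N$ has exact order
$$\kappa,\quad\kappa^{1/5},\quad\kappa^{1/3},\quad\kappa^{1/4},\quad\kappa^{1/4},\ \dots$$
For large $\kappa$, the type-two model needs less bandwidth than any fixed model of higher type.

*Example 2.* For $T(s)=(1+4s+bs^2)/(1+s)^4$ we have $T_1=0$, $T_2=b-6$ and $T_3=20-4b$. The exponent is $\frac12$ for $b>6$, $\frac13$ for $b=6$, and $\frac15$ for $b<6$ with $b\ne5$. For $b=5$, Theorem 2 shows that bandwidth of order $\kappa^{1/7}l/N$ suffices.

## VI. Conclusions

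For five classes of linear tracking models, we have found the exact order of the time-scale separation that embedded Nash equilibrium seeking with real-time gradients needs, when the number of players, the condition number and the consensus gain are large enough. Higher tracking type stops helping at $\kappa^{1/4}$, while suitable overshoot gives arbitrarily small exponents. The lower bounds concern the generator (2) with a fixed common model. The exact exponent for $T_1=T_3=0>T_2$ remains open; we have shown that it is at most $1/7$.
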